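# Integrator windup in conservative abstract systems: the oscillations that survive an unreachable set-point

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine what the integral controller of Ma, Andrieu, Astolfi, Bajodek, Xu and Lou does when a saturated actuator cannot reach the set-point. The plant has a skew-adjoint generator with compact inverse and an invertible steady-state gain. Boundary control is allowed. First, for observable single-input plants and bounded monotone Lipschitz nonlinearities, we find exactly the set-points for which the plant always comes to rest. Secondly, we let the saturation be the projection onto a compact convex set which is semialgebraic or planar. The state then approaches the least-squares steady state plus a free oscillation, and we identify the closure of the set of oscillations that occur. In particular, an observable plant with simple spectrum and at least two inputs comes to rest for almost every set-point if the convex set is a Euclidean ball, while every polytope fails on an open set of set-points. For a general convex set in $\mathbb R^3$, a limiting oscillation need not exist. Finally, we apply the results to wave equations.

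## I. Introduction

Saturated collocated feedback is a classical way to stabilize conservative infinite-dimensional systems, see, e.g., [2], [3], [4]. Integral action through a saturation was first studied for exponentially stable plants [5], [6]. Ma et al. [1] removed the stability assumption by a forwarding design, and proved global asymptotic stability for the zero set-point. For impedance passive plants, tracking has since been obtained by projected integral control [7] and by error feedback with feedforward [8]. The tracking results in these works concern references which the actuator can produce, at least in the limit. Windup is usually handled by modifying the controller, see, e.g., [9].

We ask what the unmodified controller of [1] does when the set-point is out of reach. The question is particular to conservative plants. All of their damping passes through the saturation, and the diverging integrator pushes the command ever deeper into it. One therefore expects windup to switch the damping off.

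We show that this is true with one input, and that with several inputs it depends on the shape of the constraint set. At a vertex, the damping disappears. On a sphere, a tangential gain of order $1/t$ remains. This gain is not integrable, so it can still remove all the vibration energy. Our main result, Theorem 3, identifies a subspace $S$ of input directions in which damping is lost. Up to closure, the surviving oscillations are exactly those whose collocated output stays in $S$. For semialgebraic sets, $S$ is computed from the directional derivatives of the saturation at one point. For arbitrary planar convex sets, it is given by an integral test. Theorem 4 shows that some restriction on the set is needed from dimension three on. To our knowledge, these results are new even for finite-dimensional plants.

Several known ideas enter the proofs. The linear drift of contractions without fixed points goes back to Pazy [10], and convergence of a "shadow" of a divergent orbit is familiar from inconsistent feasibility problems [11]. We use compactness as in [12], [2], and an argument of Opial type [13]. The invariance principle alone does not suffice here, because for a ball and for a vertex the limiting equation is the same undamped one. The role of non-integrable damping coefficients is classical for linear oscillators [14], and integrability conditions on conjugate functions appear in the study of penalized gradient flows [15]. In those works the time dependence is prescribed, whereas here the loop generates it.

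Section II states the problem, and Section III gives the results. Section IV contains the proofs. Section V treats wave equations with boundary control.

*Notations.* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the norm of the state space, and $\mathbb R_+=[0,\infty)$. Eigenvalues and eigenvectors refer to complexifications, with inner products linear in the first argument. A function of $t$ is called *integrable* if it is absolutely integrable on some half-line $[t_0,\infty)$.

## II. Problem statement and preliminaries

Let $\mathcal X\ne\{0\}$ be a real Hilbert space and let $r\in\mathbb R^m$ be a set-point. We consider
$$\dot x=A(x-Nv),\qquad \dot z=M\dot x+Gv-r,\qquad v=\psi(u),\tag{1}$$
with the collocated output $y=N^*A(x-Nv)+Jv$.

**Assumption 1.** The operator $A$ is skew-adjoint on $\mathcal X$ and has a compact inverse. The operators $N:\mathbb R^m\to\mathcal X$ and $M:\mathcal X\to\mathbb R^m$ are linear and bounded. The $m\times m$ matrix $J$ is skew-symmetric, and the $m\times m$ matrix $G$ is invertible.

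Whenever $x-Nv\in D(A)$, we have the power balance
$$\langle A(x-Nv),x\rangle=\langle y,v\rangle.\tag{2}$$

The system $\dot x=Ax+B\psi(u)$, $\dot z=Cx-r$, studied in [1] for $r=0$, is obtained with
$$N=-A^{-1}B,\qquad M=CA^{-1},\qquad G=CN,\qquad J=B^*N,$$
and then $y=B^*x$. Here the weight $\mathcal P$ of [1] is absorbed in the inner product, and we require equality in the dissipation inequality of [1]. The lifted form (1), in the spirit of [16], also covers boundary control, since the range of $N$ need not lie in $D(A)$.

**Definition 1.** The map $\psi$ is a *scalar saturation* if $m=1$ and $\psi$ is bounded, Lipschitz and nondecreasing. It is a *convex saturation* if it is the Euclidean projection onto a nonempty compact convex subset of $\mathbb R^m$.

In both cases, the closure $U$ of the range of $\psi$ is compact and convex, and for some $L>0$,
$$|\psi(u_1)-\psi(u_2)|^2\le L\langle\psi(u_1)-\psi(u_2),u_1-u_2\rangle.\tag{3}$$
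Fix a gain $\mu>0$ and set
$$p=\operatorname*{arg\,min}_{v\in U}|Gv-r|,\qquad n=\mu G^\top(r-Gp),\qquad \Gamma=\mu G^\top G.$$
Thus $Np$ is the least-squares steady state. The vector $n$ is an outer normal to $U$ at $p$, and $n=0$ if and only if $r\in GU$.

**Definition 2.** A trajectory has the *residual* $x_+\in\mathcal X$ if
$$\lim_{t\to\infty}\|x(t)-Np-e^{tA}x_+\|=0.$$

Our problem is to decide whether residuals exist and which ones occur. For a subspace $S\subset\mathbb R^m$, define
$$\mathcal X_S=\{x\in\mathcal X:\ N^*e^{tA}x\in S\ \text{ for all }t\in\mathbb R\}.$$
This subspace is closed and invariant under the group, so $\mathcal X_S\cap D(A)$ is dense in it. Some of our results use the approximate observability condition of [1], which reads as follows.

**Assumption 2.** $\mathcal X_{\{0\}}=\{0\}$.

For $x\in D(A)$, let $Y_x(t)=N^*Ae^{tA}x$ be the free output. It takes values in $S$ if $x\in\mathcal X_S$. It is almost periodic because $A$ has an orthonormal basis of eigenvectors, and it has mean zero because its primitive is bounded. We use two consequences.

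- **(P1)** If $c-Y_x(t)\in S$ for all $t\ge0$, then $c\in S$ and $x\in\mathcal X_S$.
- **(P2)** If $\langle\tau,c-Y_x(t)\rangle\le0$ for all $t\ge0$ and $\langle\tau,c\rangle\ge0$, then $\langle\tau,c-Y_x\rangle$ vanishes identically.

For (P1), averaging gives $c\in S$. The component in $S^\perp$ of $N^*e^{tA}x=Y_{A^{-1}x}(t)$ is then constant on $\mathbb R_+$, hence zero on $\mathbb R$. Property (P2) holds because a nonpositive almost periodic function with mean zero vanishes.

## III. Main results

### A. The closed loop and its well-posedness

In our notation, the feedback of [1] is
$$u=\eta-y,\qquad \eta=-\mu G^\top(z-Mx).$$
With $\xi=(x,\eta)$, the closed loop reads
$$\dot\xi=F\xi:=\big(A(x-Nv),\ n-\Gamma(v-p)\big),\qquad v=\psi(\eta-y).\tag{4}$$
The domain $D(F)$ consists of those $\xi$ for which the last equation has a solution $v$ with $x-Nv\in D(A)$. We use the Hilbert norm $\|\xi\|_V^2=\|x\|^2+\langle\Gamma^{-1}\eta,\eta\rangle$, which is the Lyapunov functional of [1].

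**Theorem 1 (Well-posedness and drift).** *Let Assumption 1 hold, and let $\psi$ be a scalar or convex saturation. Then $F$ is single-valued and generates a contraction semigroup on $(\mathcal X\times\mathbb R^m,\|\cdot\|_V)$. Along every solution, $x$ is bounded and $z(t)/t\to Gp-r$. If $\xi(0)\in D(F)$, then $v(t)\to p$.*

Here a *solution* is an orbit of the semigroup, and it is *strong* if it starts in $D(F)$. We write $\mathcal R$ for the set of residuals of solutions.

### B. One input

**Theorem 2 (Scalar saturations).** *Let Assumptions 1 and 2 hold, and let $\psi$ be a scalar saturation. Then every solution has a residual. Moreover:*

1. *If $r/G\in U$ and $\psi$ takes the value $r/G$ at most once, then $\mathcal R=\{0\}$.*
2. *If $\psi$ takes the value $r/G$ more than once, then $\mathcal R\ne\{0\}$.*
3. *If $r/G\notin U$, then $\mathcal R$ is dense in $\mathcal X$.*

When the value is taken exactly once, item 1 is essentially the result of [1] after a translation. It also covers an endpoint of $U$ which $\psi$ never attains. In that case there is no equilibrium and the command diverges, yet the plant is regulated. Such endpoints were treated in [5] for exponentially stable plants.

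### C. Several inputs

Let $h(b)=\max_{v\in U}\langle b,v-p\rangle$ be the support function of $U-p$.

**Theorem 3 (Surviving oscillations).** *Let Assumption 1 hold, and let $\psi$ be a convex saturation. Suppose that one of the following cases applies, and define $S$ accordingly.*

1. *The set $U$ is semialgebraic, and*
$$S=\operatorname{span}\Big\{b\in\mathbb R^m:\ \lim_{s\downarrow0}\frac{\psi(p+n+sb)-\psi(p+n)}{s}=0\Big\}.$$
2. *We have $n\neq0$, the set $U$ contains a closed ball of positive radius whose boundary passes through $p$, and $S=\mathbb Rn$.*
3. *We have $n\ne0$ and $m=2$. With $\tau$ a unit vector orthogonal to $n$, we set $S=\mathbb Rn$ if*
$$\int_0^\infty h(tn+\tau)\,dt=\int_0^\infty h(tn-\tau)\,dt=\infty,\tag{5}$$
*and $S=\mathbb R^2$ otherwise.*

*Then every solution has a residual, and $\overline{\mathcal R}=\mathcal X_S$. In particular, $x(t)\to Np$ for all initial conditions if and only if $\mathcal X_S=\{0\}$.*

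If $\psi$ is differentiable at $p+n$, the subspace in case 1 is the kernel of its Jacobian there. The criterion is then observability of the plant through this Jacobian. The two most common constraint shapes behave in opposite ways.

**Corollary 1 (Balls and polytopes).** *Let Assumptions 1 and 2 hold, and let $\psi$ be a convex saturation.*

1. *If $U$ is a Euclidean ball of positive radius and every eigenvalue of $A$ has multiplicity less than $m$, then for almost every $r\in\mathbb R^m$ all solutions satisfy $x(t)\to Np$.*
2. *If $U$ is a polytope, then $S$ is the span of the normal cone at $p$. Hence $\mathcal R$ is dense in $\mathcal X$ for all $r$ in a nonempty open set.*

Theorem 3 does not extend to all convex sets.

**Theorem 4 (A solution without residual).** *There exist a six-dimensional plant with $m=3$ satisfying Assumptions 1 and 2, a convex saturation and a set-point such that, for $\mu=1$, some solution has no residual.*

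### D. Rate of decay

For a ball, the slow modes decay with an explicit exponent.

**Proposition 1.** *Let Assumption 1 hold, let $\psi$ be the projection onto a ball of radius $\varrho>0$, and let $n\ne0$. Let $i\omega$ be a simple eigenvalue of $A$ with unit eigenvector $\phi$. Denote by $\Pi$ the orthogonal projection onto $n^\perp$, and suppose that*
$$\gamma:=\frac{\varrho\,|\Pi N^*A\phi|^2}{|n|}<1.$$
*Then every strong solution satisfies $\langle x(t)-Np,\phi\rangle=c\,e^{i\omega t}t^{-\gamma}+O(1/t)$ for some $c\in\mathbb C$. For some strong solutions, $c\neq0$.*

Since $|n|$ is proportional to $\mu$, a larger integral gain slows this decay.

## IV. Proofs

### A. Proof of Theorem 1

Let $\xi_1,\xi_2\in D(F)$, with any corresponding inputs $v_1,v_2$. By (2) and (3),
$$\langle F\xi_1-F\xi_2,\xi_1-\xi_2\rangle_V=-\langle u_1-u_2,v_1-v_2\rangle\le-L^{-1}|v_1-v_2|^2.\tag{6}$$
Thus $F$ is dissipative. Taking $\xi_1=\xi_2$ shows that it is single-valued.

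Given $(x_0,\eta_0)$, $\varepsilon>0$ and $v\in U$, put
$$x=Nv+(I-\varepsilon A)^{-1}(x_0-Nv),\qquad \eta=\eta_0+\varepsilon\big(n-\Gamma(v-p)\big).$$
The resulting map $v\mapsto\psi(\eta-y)$ is continuous from $U$ to $U$, so it has a fixed point by Brouwer's theorem. This solves $\xi-\varepsilon F\xi=(x_0,\eta_0)$. Since $U$ is compact, $\xi\to(x_0,\eta_0)$ as $\varepsilon\to0$. Hence $F$ is $m$-dissipative and densely defined.

By [17, Théorème 3.1], $F$ generates a contraction semigroup. Strong solutions are Lipschitz, remain in $D(F)$ and satisfy (4) almost everywhere, and $\|F\xi(t)\|_V$ is nonincreasing. In particular,
$$\|A(x-Nv)\|\le\|F\xi(0)\|_V,\tag{7}$$
so $x$ and $y$ are bounded. By (6), we also have $|v(t)-v(s)|^2\le2L\|F\xi(0)\|_V^2|t-s|$.

Suppose that $p=\psi(u_*)$ for some $u_*$. For a convex saturation we take $u_*=p$. Then $\psi(u_*+tn)=p$ for $t\ge0$, so $(Np,\,u_*+Jp+tn)$ is a strong solution. Comparing with it in (6) gives $v-p\in L^2$. As $v$ is uniformly continuous, $v\to p$.

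Otherwise, $m=1$ and $p$ is an unattained endpoint of $U$, say $p=\sup\psi$. Then $n\ge0$ and $\dot\eta>0$. If $\eta$ were bounded, $u$ would be bounded and $\dot\eta$ would have a positive lower bound, which is absurd. So $u\to\infty$, and again $v\to p$.

It follows that $\eta(t)/t\to n$, which gives the limit of $z(t)/t$. This limit and the boundedness of $x$ extend to all solutions by contraction. ∎

### B. Proof of Theorem 2

We begin with two lemmas which also serve for Theorem 3. Write $\tilde x=x-Np$, $\tilde v=v-p$ and $\tilde y=y-Jp$.

**Lemma 1.** *Consider a strong solution. Every sequence $t_k\to\infty$ has a subsequence along which $\tilde x(t_k)$ and $e^{-t_kA}\tilde x(t_k)$ converge. If $\tilde x(t_k)\to x_\infty$, then $x_\infty\in D(A)$, $\|Ax_\infty\|\le\|F\xi(0)\|_V$, and $\tilde y(t_k+s)\to Y_{x_\infty}(s)$ for every $s\ge0$.*

*Proof.* By (7), $x-Nv=\tilde x+o(1)$ stays in the set $\{\phi\in D(A):\|A\phi\|\le\|F\xi(0)\|_V\}$. This set is compact and invariant under the group, which proves all but the last claim.

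The function $q=A^{-1}\tilde x$ solves $\dot q=Aq-N\tilde v$, and $\tilde v\to0$. Duhamel's formula gives $q(t_k+s)\to A^{-1}e^{sA}x_\infty$. The bounded sequence $A(x-Nv)(t_k+s)$ therefore converges weakly to $Ae^{sA}x_\infty$. Since $N^*$ has finite rank, the claim follows. ∎

For $\phi\in D(A)$, strong solutions satisfy
$$\frac{d}{dt}\langle e^{-tA}\tilde x,\phi\rangle=\langle\tilde v,Y_\phi(t)\rangle.\tag{8}$$
By Lemma 1, a residual exists as soon as the improper integral of (8) converges for every such $\phi$. By contraction, the initial states having a residual in a given closed subspace form a closed set. It is thus enough to prove existence and location of residuals for strong solutions.

**Lemma 2.** *Let $f:\mathbb R_+\to\mathbb R^m$ be measurable. Assume that every sequence $t_k\to\infty$ has a subsequence along which $f(t_k+\cdot)$ converges pointwise to a continuous function, called a profile. Let $Z\subset\mathbb R^m$ be closed and nonempty, and let $\mathcal T\subset\mathbb R_+$. Suppose that no profile obtained with $t_k\in\mathcal T$ takes all its values in $Z$. Then there are $\varepsilon,T>0$ such that, for all large $t\in\mathcal T$, we have $\operatorname{dist}(f,Z)\ge\varepsilon$ on a subset of $[t,t+T]$ of measure at least $\varepsilon$.*

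*Proof.* Otherwise, choose $t_k\in\mathcal T$ with $t_k\ge k$ for which the conclusion fails with $\varepsilon=1/k$ and $T=k$. Then $\operatorname{dist}(f(t_k+\cdot),Z)\to0$ in measure on bounded intervals. A corresponding profile lies in $Z$ almost everywhere, hence everywhere. ∎

**Proof of Theorem 2.** Here $J=0$ and $y=\frac{d}{dt}N^*\tilde x$.

*The value $r/G$ is attained.* Then $n=0$, and $(Np,u_*)$ is an equilibrium for every $u_*\in\psi^{-1}(p)$. By (6), $\eta$ is bounded and the nonnegative function $(u-u_*)\tilde v$ is integrable.

If $u_*$ is unique, then $v\to p$ forces $u\to u_*$. Every limit point $(x_\infty,\eta_\infty)$ of $(\tilde x,\eta)$ thus satisfies $Y_{x_\infty}\equiv\eta_\infty-u_*$. By (P1) and Assumption 2, $x_\infty=0$.

If $u_*$ is not unique, subtracting two of the integrable functions shows that $\tilde v$ is integrable. Residuals then exist by (8). For $u_*$ interior to $\psi^{-1}(p)$ and $\|Ax_1\|$ small, $(Np+e^{tA}x_1,u_*)$ is a solution. This proves item 2.

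In the remaining cases we may assume, by symmetry, that $p=\sup\psi$ and $n\ge0$. Then $\eta$ increases to $\infty$. The function $g=p-\psi$ is nonincreasing and tends to $0$, and $\tilde v=-g(u)$. For a bounded Lipschitz function $\kappa$ and $t_0\le t_1$, integration by parts gives
$$\Big|\int_{t_0}^{t_1}g(\eta)\dot\kappa\,dt\Big|\le2g(\eta(t_0))\|\kappa\|_\infty.\tag{9}$$

*The case $n>0$.* Let $R=\sup|y|$. We have $|g(u)-g(\eta)|\le g(\eta-R)-g(\eta+R)$. Since $\dot\eta\ge n$, the integral of the right side over $[t_0,\infty)$ is at most $2Rg(\eta(t_0)-R)/n$. With (9), this gives
$$\Big|\int_{t_0}^{t_1}\tilde v\dot\kappa\,dt\Big|\le2g(\eta(t_0)-R)\Big(\|\kappa\|_\infty+\frac Rn\|\dot\kappa\|_\infty\Big).\tag{10}$$
Taking $\kappa=N^*e^{tA}\phi$ and using (8), we see that the residual exists.

Now fix $x_1\in D(A)$. Start from $(x_1+Nv_0,\eta_0)\in D(F)$, where $v_0=\psi(\eta_0-Y_{x_1}(0))$. With $\kappa=N^*(\tilde x-e^{tA}x_1)$, identity (2) gives
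$$\tfrac12\tfrac{d}{dt}\|\tilde x-e^{tA}x_1\|^2=\tilde v\dot\kappa.$$
By (7), the quantities $R$, $\|\kappa\|_\infty$ and $\|\dot\kappa\|_\infty$ are bounded independently of $\eta_0$. As $\eta_0\to\infty$ we have $v_0\to p$, and (10) shows that the residual tends to $x_1$. This proves item 3.

*The case $n=0$ with $p$ unattained.* Now $g>0$ and $\dot\eta=\Gamma g(u)\to0$. By (2),
$$\tfrac12\tfrac{d}{dt}\|\tilde x\|^2=-y\,g(\eta)-\Delta,\qquad \Delta:=y\big(g(\eta-y)-g(\eta)\big)\ge0.$$
The improper integral of $y\,g(\eta)$ converges by (9). Hence $\Delta$ is integrable and $\|\tilde x\|$ has a limit.

Suppose that this limit is positive. By Lemma 1, (P1), (P2) and Assumption 2, no profile of $y$ is everywhere nonpositive. Lemma 2 provides $a,c>0$ such that $y\ge2a$ on a proportion at least $c$ of every sufficiently late and sufficiently long interval.

For large $k$, let $I_k$ be the time interval on which $ka\le\eta<(k+1)a$. Its length $|I_k|$ tends to infinity. Put $g_k=g(ka)$ and $\Delta_k=\int_{I_k}\Delta\,dt$. At the points of $I_k$ where $y\ge2a$, we have $g(u)\ge g_{k-1}$ and $g(\eta)\le g_k$. Therefore
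$$\Delta_k\ge2ac\,|I_k|\,(g_{k-1}-g_k).$$
Distinguishing $y\le a$ from $y>a$, we also find $g(u)\le g_{k-1}+\Delta/a$ on $I_k$. Integration gives
$$a/\Gamma\le|I_k|\,g_{k-1}+\Delta_k/a.$$
Since $\Delta_k\to0$, these two inequalities imply, for large $k$,
$$\Delta_k\ge\frac{a^2c}{\Gamma}\Big(1-\frac{g_k}{g_{k-1}}\Big).$$
The right side is not summable, because $g_k>0$ and $g_k\to0$. This contradiction shows that $\tilde x\to0$ and completes item 1. ∎

### C. Proof of Theorem 3

For $w\in U-p$, put $\delta(w)=-\langle n,w\rangle\ge0$. For $t\geq0$, put
$$h_t(b)=h(tn+b)=\max_{w\in U-p}\big(\langle b,w\rangle-t\delta(w)\big).$$
This function is nonnegative, jointly sublinear in $(t,b)$ and nonincreasing in $t$. It satisfies $h_t(0)=0$ and
$$\langle b,w\rangle\le h_t(b)+t\delta(w),\qquad w\in U-p.\tag{11}$$
The geometry of $U$ enters through two properties.

- **(H1)** There are $C^1$ curves $\sigma_1,\dots,\sigma_k$ in $\mathbb R^m$ such that $|\dot\sigma_j(t)|$ and $h_t(\sigma_j(t))$ are integrable, and each $b\in S$ is, for large $t$, a linear combination of the $\sigma_j(t)$ with coefficients bounded in $t$.
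- **(H2)** For every nonempty compact set $C$ disjoint from $S$, the function $t\mapsto\min_Ch_t$ is not integrable.

**Lemma 3.** *Property (H1) holds in all three cases of Theorem 3. Property (H2) holds in cases 1 and 2.*

*Proof. Case 1.* Fix $b\in\mathbb R^m$ and set $w_t=t\big(\psi(p+n+b/t)-p\big)$. Since $\psi(p+n)=p$, we have $|w_t|\le|b|$. The function $w_t$ is semialgebraic by the Tarski–Seidenberg theorem. For large $t$, a bounded semialgebraic function is a convergent power series in $t^{-1/\nu}$ for some integer $\nu\ge1$, see, e.g., [18]. In particular, $w_t$ has a limit $w_\infty$, which is the directional derivative in the statement.

The vector $tn+b-w_t$ is normal to $U$ at $p+w_t/t$. Hence
$$0\le h_t(b-w_t)=\langle tn+b-w_t,\,w_t/t\rangle\le|b|\,|w_t|/t.\tag{12}$$

If $b\notin S$, then $w_\infty\ne0$. For $|b'-b|\le|w_\infty|/2$ and large $t$, (12) gives
$$h_t(b')\ge\langle tn+b',w_t/t\rangle\ge\frac{\langle b'-b+w_t,w_t\rangle}{t}\ge\frac{|w_\infty|^2}{4t}.$$
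Covering $C$ by finitely many such balls proves (H2).

For (H1), it suffices to treat each vector of a basis of $S$. So let $b\ne0$ satisfy $w_\infty=0$, and write
$$\sigma(t)=b-w_t=\sum_{j\ge0}b_jt^{-j/\nu},\qquad b_0=b.$$
Then $|\dot\sigma|$ is integrable, and so is $h_t(\sigma(t))$ by (12). Since $h_t$ is nonincreasing in $t$, the curves $\sigma(2^{-l}t)$, $l\ge0$, have the same two properties.

Let $0=j_0<\dots<j_k$ be the indices $j$ for which $b_j$ is not in the span of its predecessors. Then
$$\sigma(t)=\sum_{i=0}^kc_i(t)b_{j_i},\qquad c_i(t)=t^{-j_i/\nu}(1+o(1)).$$
The equation $b=\sum_{l=0}^ka_l\,\sigma(2^{-l}t)$ is equivalent to
$$\sum_{l=0}^k t^{j_i/\nu}c_i(2^{-l}t)\,a_l=\begin{cases}1,&i=0,\\0,&1\le i\le k.\end{cases}$$
The matrix of this system tends to the invertible Vandermonde matrix $(2^{lj_i/\nu})_{i,l}$. The solution therefore exists and is bounded for large $t$, which proves (H1).

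*Case 2.* The constant curve $n$ gives (H1). The inscribed ball, of radius $\varrho$, has center $p-\varrho n/|n|$. Thus, for $b\notin\mathbb Rn$,
$$h_t(b)\ge\varrho\big(|tn+b|-\langle tn+b,n/|n|\rangle\big)\ge\frac{\varrho\operatorname{dist}(b,\mathbb Rn)^2}{2|tn+b|},$$
which gives (H2).

*Case 3.* Use the constant curve $n$. If (5) fails, add one of the constant curves $\pm\tau$ for which the integral is finite. ∎

**Lemma 4.** *Assume (H1). For each $R>0$, there is a $C^1$ curve $\sigma$ such that $|\dot\sigma|$ and*
$$f_R(t)=\max\{h_t(\sigma(t)+b):\ b\in S,\ |b|\le R\}$$
*are integrable.*

*Proof.* Using a basis of $S$, choose $\Lambda>0$ which bounds the coefficients in (H1) for all $b\in S$ with $|b|\le R$. Put $s=t/(2k\Lambda)$ and $\sigma(t)=\Lambda\sum_j\sigma_j(s)$. Then $\sigma(t)+b=\sum_j\lambda_j\sigma_j(s)$ with $0\le\lambda_j\le2\Lambda$. Since $t\ge s\sum_j\lambda_j$, monotonicity and sublinearity give $f_R(t)\le2\Lambda\sum_jh_s(\sigma_j(s))$. ∎

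We now turn to the dynamics. Along a strong solution, remove the drift by setting
$$\zeta=\eta-p-Jp-tn,\qquad\theta=(\tilde x,\zeta),\qquad\chi=u-v-tn=\zeta-\tilde y-\tilde v.$$
Then $\dot\zeta=-\Gamma\tilde v$. Since $u-v$ is normal to $U$ at $v$, equality holds in (11) for $b=\chi$ and $w=\tilde v$. With (2), we obtain
$$\tfrac12\tfrac d{dt}\|\theta\|_V^2=-\langle\chi+\tilde v,\tilde v\rangle=-|\tilde v|^2-h_t(\chi)-t\delta(\tilde v).\tag{13}$$
Hence $\|\theta\|_V$ converges, $\zeta$ and $\chi$ are bounded, and $h_t(\chi)$ and $t\delta(\tilde v)$ are integrable. By Lemma 1, the set $\Omega$ of limit points of $\theta$ is nonempty and compact. The profiles of $\chi$ are the functions $\zeta_\infty-Y_{x_\infty}$ with $(x_\infty,\zeta_\infty)\in\Omega$.

**Lemma 5.** *In each case of Theorem 3, the set $\Omega$ meets $\mathcal X_S\times S$.*

*Proof.* Suppose that it does not. Then $S\ne\mathbb R^m$, and by (P1) no profile of $\chi$ lies in $S$.

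Whenever Lemma 2 applies to $\chi$, a closed set $Z\ne\mathbb R^m$ and a measurable set $\mathcal T$, it provides a nonempty compact set $C$ disjoint from $Z$ such that
$$\varepsilon\min_Ch_{t+T}\le\int_t^{t+T}h_s(\chi(s))\,ds$$
for large $t\in\mathcal T$. By Fubini's theorem,
$$\int_{\mathcal T}\min_Ch_{t+T}\,dt<\infty.\tag{14}$$
In cases 1 and 2, the choice $Z=S$, $\mathcal T=\mathbb R_+$ contradicts (H2).

It remains to treat case 3 under (5). The minimum of the two integrands in (5) may be integrable, so a further argument is needed.

There is $\varepsilon_0>0$ such that, for either sign, a point of $\Omega$ with $\pm\langle\tau,\zeta_\infty\rangle\ge-\varepsilon_0$ has a profile which leaves the half-plane $Z_\pm=\{b:\pm\langle\tau,b\rangle\le0\}$. Indeed, $Ax_\infty$ is bounded on $\Omega$, so each value of the profile depends continuously on the point of $\Omega$. If there were no such $\varepsilon_0$, compactness would give a profile in $Z_\pm$ with $\pm\langle\tau,\zeta_\infty\rangle\ge0$. By (P2), this profile would lie in $\mathbb Rn=S$.

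Put $\alpha=\langle\tau,\zeta\rangle$ and $\mathcal T_\pm=\{t:\pm\alpha(t)\ge-\varepsilon_0\}$, and apply (14) to $Z_\pm$ and $\mathcal T_\pm$. The points of the corresponding compact sets have the form $an\pm a'\tau$, with $|a|$ bounded and $a'\ge\varepsilon$ for some $\varepsilon>0$. Monotonicity in $t$, convexity and $h_t(0)=0$ then yield $c>0$ with
$$\int_{\mathcal T_\pm}h_{t+c}(\pm\varepsilon\tau)\,dt<\infty.\tag{15}$$
By (11), $\pm\varepsilon\langle\tau,\tilde v\rangle\le h_{t+c}(\pm\varepsilon\tau)+(t+c)\delta(\tilde v)$. So $|\langle\tau,\tilde v\rangle|$ has a finite integral over $\mathcal T_+\cap\mathcal T_-$. The same is true of $|\langle n,\tilde v\rangle|=\delta(\tilde v)$. Since $m=2$ and $\dot\zeta=-\Gamma\tilde v$, we get
$$\int_{\{|\alpha|\le\varepsilon_0\}}|\dot\alpha|\,dt<\infty.$$
Thus $\alpha$ crosses $[-\varepsilon_0,\varepsilon_0]$ only finitely often, and one of $\mathcal T_\pm$ contains a half-line. As $h_{t+c}(\pm\varepsilon\tau)=\varepsilon h_{(t+c)/\varepsilon}(\pm\tau)$, the bound (15) contradicts (5). ∎

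The last lemma produces solutions close to a prescribed path.

**Lemma 6.** *Let $\psi$ be any convex saturation and let $t_0\ge0$. On $[t_0,\infty)$, let $\bar\theta=(\bar x,\bar\zeta)$ be locally Lipschitz, and let $\bar v$ be measurable with $\bar v\in U-p$ and $\bar x-N\bar v\in D(A)$. Define*
$$\begin{aligned}
E&=\big(\dot{\bar x}-A(\bar x-N\bar v),\ \dot{\bar\zeta}+\Gamma\bar v\big),\\
\bar\chi&=\bar\zeta-N^*A(\bar x-N\bar v)-J\bar v,\\
\varphi&=h_t(\bar\chi)+t\delta(\bar v)-\langle\bar\chi,\bar v\rangle+|\bar v|^2\ \ge0.
\end{aligned}$$
*Then the solution on $[t_0,\infty)$ with $\theta(t_0)=\bar\theta(t_0)$ satisfies*
$$\sup_{t\ge t_0}\|\theta-\bar\theta\|_V\le\Big(2\int_{t_0}^\infty\varphi\,dt\Big)^{1/2}+2\int_{t_0}^\infty\|E\|_V\,dt.$$

*Proof.* For a strong solution, let $\rho=\|\theta-\bar\theta\|_V$. By (2),
$$\tfrac12\tfrac d{dt}\rho^2\le-\langle\chi+\tilde v-\bar\chi,\ \tilde v-\bar v\rangle+\rho\|E\|_V.$$
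Expand the inner product, and use the second equality in (13) together with
$$\langle\chi,\bar v\rangle\le h_t(\chi)+t\delta(\bar v),\quad\ \langle\bar\chi,\tilde v\rangle\le h_t(\bar\chi)+t\delta(\tilde v),\quad\ \langle\tilde v,\bar v\rangle\le|\tilde v|^2+|\bar v|^2.$$
This gives $\frac12\frac d{dt}\rho^2\le\varphi+\rho\|E\|_V$. The maximum $\rho_*$ of $\rho$ on any interval $[t_0,t_1]$ therefore satisfies
$$\rho_*^2\le\rho(t_0)^2+2\int_{t_0}^\infty\varphi\,dt+2\rho_*\int_{t_0}^\infty\|E\|_V\,dt.$$
We conclude by solving this inequality and approximating the initial state by elements of $D(F)$. ∎

**Proof of Theorem 3.** Consider a strong solution and $b\in S$. Take $\sigma$ from Lemma 4 with $R>|b|$. Applying (11) to $\sigma\pm b$, we get
$$|\langle b,\tilde v\rangle|\le f_R(t)+t\delta(\tilde v)+\langle\sigma,\Gamma^{-1}\dot\zeta\rangle.$$
The last term has a bounded primitive, by integration by parts, since $\zeta$ is bounded and $|\dot\sigma|$ is integrable. Hence $\langle b,\tilde v\rangle$ is integrable for every $b\in S$.

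Let $\Theta(t)=(e^{-tA}\tilde x(t),\zeta(t))$, and let $P$ be the $V$-orthogonal projection onto $\mathcal X_S\times S$. For $\phi\in\mathcal X_S\cap D(A)$ and $b\in S$, (8) gives
$$\tfrac d{dt}\langle\Theta,(\phi,b)\rangle_V=\langle\tilde v,Y_\phi-b\rangle.$$
This is integrable, because $Y_\phi-b$ is bounded with values in $S$. By Lemma 1, $P\Theta$ converges in norm.

Since $\|\Theta\|_V=\|\theta\|_V$ converges, so does $\|(I-P)\Theta\|_V$. The latter equals $\|(I-P)\theta\|_V$, because the group leaves $\mathcal X_S$ and its orthogonal complement invariant. By Lemma 5, the limit is zero. Thus the residual exists and belongs to $\mathcal X_S$.

Conversely, let $x_1\in\mathcal X_S\cap D(A)$, and take $\sigma$ from Lemma 4 with $R>\sup|Y_{x_1}|$. Apply Lemma 6 with
$$\bar x=e^{(t-t_0)A}x_1,\qquad\bar\zeta=\sigma,\qquad\bar v=0.$$
Then $\varphi\le f_R$ and $E=(0,\dot\sigma)$, so the bound tends to zero as $t_0\to\infty$. Since (4) is autonomous, $\xi(t_0+\cdot)$ is a solution on $\mathbb R_+$, and its residual tends to $x_1$. Hence $\overline{\mathcal R}=\mathcal X_S$. ∎

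**Proof of Corollary 1.** Let $U$ be a ball. If $r$ is interior to $GU$, case 1 gives $S=\{0\}$. The boundary of $GU$ is a null set.

If $r\notin GU$, then $S=\mathbb Rn$. If moreover $\mathcal X_S\ne\{0\}$, its complexification contains an eigenvector $\phi$, and $N^*\phi$ is a nonzero multiple of $n$ by Assumption 2. So $n$ belongs to one of the countably many proper subspaces $\mathbb R^m\cap N^*\ker(A-i\omega)$. As $r=G(p+\Gamma^{-1}n)$ is a smooth function of $n\ne0$, these set-points form a null set.

For a polytope, $\psi$ is piecewise affine. The derivative in case 1 thus vanishes exactly when $n+sb$ lies in the normal cone at $p$ for small $s>0$. Such vectors $b$ include the cone and lie in its span. At a vertex the cone has nonempty interior, and so does the corresponding set of set-points $G(p+\Gamma^{-1}n)$. ∎

### D. Proof of Theorem 4

We construct a twisted set $U$ which makes the direction of an oscillation turn forever. Consider $\ddot q+q=v$, $\dot z=q-r$ in $\mathbb R^3$. This is (1) with $x=(q,\dot q)$, $Nv=(v,0)$, $Mx=-\dot q$, $G=I$ and $J=0$. Assumptions 1 and 2 hold.

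Take $r=(0,0,1)$. For $0<s\le1/3$, put $\vartheta(s)=\log\log(1/s)$ and $\tau(s)=(\cos\vartheta(s),\sin\vartheta(s),0)$. Let
$$U=\overline{\operatorname{conv}}\{\pm s\,\tau(s)-s^2r:\ 0<s\le1/3\}.$$
Then $p=0$, $n=r$ and $\Gamma=I$. For large $t$, define
$$\varepsilon=\frac1{t\log t},\qquad\lambda=\frac{\log\log t}{\log t},\qquad a=(-\sin\log\log t,\ \cos\log\log t,\ 0).$$
We have $a\perp\tau(1/t)$, $\dot a=-\varepsilon\tau(1/t)$ and $\ddot a=O(t^{-2})$. On the interval $I_t=[1/(t\log^2t),\,4/t]$, which contains $2\varepsilon$, we have uniformly
$$|\tau(s)-\tau(1/t)|=O(\lambda).\tag{16}$$

We apply Lemma 6 with $\bar x=(\bar q,\dot{\bar q})$, where
$$\bar q=a\sin t,\qquad\bar v=-2\varepsilon\cos t\;\tau(2\varepsilon)-4\varepsilon^2n\in U,\qquad\bar\zeta(t)=\int_t^\infty\bar v\,ds.$$
The derivative of $\varepsilon\tau(2\varepsilon)$ is $O(|\dot\varepsilon|)$. Integration by parts thus shows that the last integral converges and that $\bar\zeta=O(\varepsilon)$. Consequently $\bar\chi=-a\cos t+O(\varepsilon)$, and (16) gives $\langle\bar\chi,\tau(s)\rangle=O(\lambda)$ on $I_t$.

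Since $\ddot{\bar q}+\bar q=2\dot a\cos t+\ddot a\sin t$, (16) also gives $\|E\|_V=O(\varepsilon\lambda)$. Likewise,
$$\langle\bar\chi,\bar v\rangle=O(\varepsilon\lambda),\qquad t\delta(\bar v)=4t\varepsilon^2,\qquad|\bar v|^2=O(\varepsilon^2).$$
Finally, for large $t$ we have $|\bar\chi|\le2$ and
$$h_t(\bar\chi)\le\sup_{0<s\le1/3}\big(s|\langle\bar\chi,\tau(s)\rangle|-ts^2/2\big).$$
The expression in parentheses is nonpositive to the right of $I_t$, at most $2/(t\log^2t)$ to the left of $I_t$, and bounded above by $O(\lambda^2/t)$ on $I_t$.

Therefore $\varphi$ and $\|E\|_V$ are $O(\lambda^2/t)$, which is integrable. For large $t_0$, Lemma 6 yields a solution with $\|x-\bar x\|\le1/2$ on $[t_0,\infty)$. But $e^{-tA}\bar x=(0,a(t))+o(1)$, and $a(t)$ travels around the unit circle infinitely often. So $e^{-tA}x(t)$ has no limit. ∎

### E. Proof of Proposition 1

We have $u=p+tn+\zeta-\tilde y$ with $\zeta-\tilde y$ bounded. Expanding the projection onto the ball gives
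$$\tilde v=\frac{\varrho}{|n|t}\Pi(\zeta-\tilde y)+O(t^{-2}).$$
Let $b=\Pi N^*A\phi$ and $a(t)=e^{-i\omega t}\langle\tilde x,\phi\rangle$. By (8),
$$\dot a=\frac{\varrho}{|n|t}\,e^{-i\omega t}\langle\zeta-\tilde y,b\rangle+O(t^{-2}).$$

Write $f_1\simeq f_2$ when $f_1-f_2$ is the derivative of a bounded locally Lipschitz function plus $O(1/t)$. Since $\omega\ne0$ and $\tilde v=O(1/t)$, we have, for every $\phi'\in D(A)$,
$$e^{-i\omega t}\langle\zeta,b\rangle\simeq0,\qquad e^{-i\omega t}\langle\tilde y,b\rangle\simeq i\omega e^{-i\omega t}\langle\tilde x,Nb\rangle,\qquad e^{-i\omega t}\langle\tilde x,(A-i\omega)\phi'\rangle\simeq0.$$
These relations follow by differentiating the products of $e^{-i\omega t}$ with $\langle\zeta,b\rangle$, $\langle\tilde x,Nb\rangle$ and $\langle\tilde x,\phi'\rangle$.

As $i\omega$ is simple and isolated, $Nb=\langle Nb,\phi\rangle\phi+(A-i\omega)\phi'$ for some $\phi'\in D(A)$. Moreover, $i\omega\langle\phi,Nb\rangle=|b|^2$. Hence, for a bounded function $\beta$,
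$$\dot a=-\frac\gamma ta+\frac{\dot\beta}t+O(t^{-2}),\qquad\text{so}\qquad\frac d{dt}\Big[t^\gamma\Big(a-\frac\beta t\Big)\Big]=O(t^{\gamma-2}).$$
Since $\gamma<1$, integration gives the expansion.

To obtain $c\ne0$, start at time $t_0$ from $\tilde x=\operatorname{Re}\phi$ and $\zeta=N^*A\operatorname{Re}\phi$. This state lies in $D(F)$, with $v=p$. The values of $\|\theta\|_V$ and $\|F\xi\|_V$ there do not depend on $t_0$, so neither do the constants above. As $|a(t_0)|=1/2$, we get $|c|\ge t_0^\gamma\big(1/2-O(1/t_0)\big)>0$ for large $t_0$. A translation of time concludes the proof. ∎

## V. General method and example of wave equations with boundary control

### A. The general approach

The results are applied in three steps.

- **Step 1.** Write the plant in the form (1), where $N$ maps a constant input to its steady state.
- **Step 2.** Compute $p$ and $n$, and obtain $S$ from the shape of $U$ near $p$.
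- **Step 3.** Find the free motions for which $N^*e^{tA}x$ stays in $S$.

### B. The system description (Step 1)

Consider $m$ strings with wave speeds $c_i>0$:
$$\partial_{tt}w_i=c_i^2\partial_{ss}w_i\ \text{ on }(0,1),\qquad w_i(0,t)=0,\qquad\partial_sw_i(1,t)=v_i,\qquad\dot z_i=w_i(1,t)-r_i.$$
The state is $x=(w,\partial_tw)$, with
$$\|x\|^2=\sum_i\int_0^1\big((\partial_sw_i)^2+c_i^{-2}(\partial_tw_i)^2\big)\,ds.$$
Let $A$ be the generator for $v=0$, and put
$$Nv=(s\mapsto sv,\ 0),\qquad(Mx)_i=-c_i^{-2}\int_0^1s\,\partial_tw_i\,ds,\qquad G=I,\qquad J=0.$$
Then $N^*x=w(1)$, and integration by parts gives $w(1)=M\dot x+v$. So the system has the form (1), and Assumption 1 holds.

String $i$ has the frequencies $c_i(k+\frac12)\pi$, $k\geq0$. None of its eigenfunctions vanishes at $s=1$, so Assumption 2 holds as well.

### C. One string

For $m=1$ and $c_1=1$, this is the example of [1]. If $\psi$ is the standard saturation of level $1$, Theorem 2 shows that the string comes to rest from every initial state if and only if $|r|<1$. If $\psi=\tanh$, the condition becomes $|r|\le1$. For $|r|>1$, the residuals are dense in the energy space in both cases.

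### D. Two strings with a shared actuator limit (Steps 2 and 3)

Let $m=2$, and suppose that $c_1/c_2$ is not a ratio of odd integers. The strings then have no common frequency. Hence $\mathcal X_S=\{0\}$ for every line $S$ other than the coordinate axes. If $S$ is the $i$-th axis, $\mathcal X_S$ is the state space of string $i$.

Let $U$ be the unit ball of the $\ell^q$ norm, and let $r\notin U$, so that the integrator diverges.

*The square.* For $q=\infty$, the space $S$ is spanned by the axes $i$ with $|r_i|\ge1$. Each of the corresponding strings can keep vibrating. Thus no unreachable set-point gives convergence from all initial states.

*Set-points off the axes.* Let $1<q<\infty$ and $r_1r_2\ne0$. Then $p_1p_2\ne0$ and $n_1n_2\ne0$, and the boundary of $U$ is smooth near $p$. By case 2 of Theorem 3, both strings come to rest from every initial state. For $q=2$, all modes of the first string have the same exponent
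$$\gamma=\frac{c_1^2\,r_2^2}{\mu\,|r|^2\,(|r|-1)},$$
and Proposition 1 applies whenever this number is less than $1$.

*Set-points on an axis.* Let $1<q<\infty$ and $r=(r_1,0)$ with $r_1>1$. With $q'$ the conjugate exponent,
$$h(tn\pm\tau)=\big((t|n|)^{q'}+1\big)^{1/q'}-t|n|,$$
which is of exact order $t^{1-q'}$. So (5) holds if and only if $q\ge2$. For $q\ge2$, only the first string can keep vibrating. For $q<2$, the residuals are dense in the whole energy space. In that case, windup in the first channel destroys the stabilization of the second string, although $r_2=0$ and the boundary of $U$ is of class $C^1$.

## VI. Conclusion

For conservative plants satisfying Assumption 1, we described the effect of an unreachable set-point on the controller of [1]. Along strong solutions, the applied input converges to its least-squares value. For semialgebraic or planar convex constraints, the shape of the constraint near that value decides which vibrations remain. For observable plants with simple spectrum and at least two inputs, replacing a box by an inscribed ball therefore makes the plant converge for almost every set-point, at the price of a smaller reachable set.

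We have not treated dissipative generators which are not conservative, or multi-input nonlinearities which are not projections. We also leave open whether every element of $\mathcal X_S$, rather than a dense subset, is a residual.
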